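# Global state-space fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system has fading memory (FM) when the effect of an input perturbation is discounted by a kernel that decreases with the age of the perturbation. Bainier, Chaillet, Sepulchre and Franci proved that global incremental input-to-state stability (δISS) implies state-space FM for equibounded inputs and compact sets of initial conditions. They left open the global case and the case of incremental input-to-output stability (δIOS). This paper treats both, for forward complete time-invariant systems. Global δISS is shown to be equivalent to global input-to-state FM, for every set of input values. The response to single pulses determines the admissible kernels up to a logarithmic time shift, whose constant is optimal. If the set of input values is convex, the kernel can be taken exponential. Global δIOS with an integrable transient bound also implies FM: semi-globally for equibounded inputs and a locally bounded vector field, and globally for a globally Lipschitz vector field. Conversely, every nonintegrable transient profile bounded below by an inverse power admits a smooth planar counterexample. As an application, for equibounded and uniformly Lipschitz inputs, a single Wiener model approximates the system over a whole compact set of initial conditions.

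**Index Terms**—Fading Memory, Memory Kernel, Incremental Input-to-State Stability, Incremental Input-to-Output Stability

## I. Introduction

### A. Fading memory and incremental stability

Fading memory (FM) is the hypothesis under which Boyd and Chua approximate a nonlinear operator, uniformly in time, by a Wiener model, that is, by a stable linear system with a static readout [2]. Bainier, Chaillet, Sepulchre and Franci [1] gave it the state-space form

$$|\Delta y(t)|\le \beta(|\Delta x(0)|,t)+\gamma\Big(\sup_{s\in[0,t]}w(t-s)|\Delta u(s)|\Big), \tag{1}$$

where $\Delta$ denotes the difference between two trajectories and the *memory kernel* $w$ decreases to zero. With $w\equiv1$, inequality (1) is incremental input-to-output stability (δIOS). If moreover $y=x$, it is incremental input-to-state stability (δISS) [3].

The main theorem of [1], its Theorem 4, recovers a kernel from global δISS when the inputs are equibounded and the initial conditions lie in a compact set. The kernel constructed there depends on both bounds. The same paper asks whether the implication holds globally, how less conservative kernels can be found, and whether FM can be derived from δIOS. The present paper addresses these three questions.

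### B. Context of the study

Most earlier results concern equibounded inputs. Park and Sandberg [4] related FM to approximately finite memory in that setting, where the choice of a positive kernel is immaterial. An unpublished note of Kim, reported in [1], derives operator-theoretic FM from δISS. In discrete time, Hanson and Raginsky [5] obtain approximately finite memory from incremental stability of the state, assuming bounded trajectories and a summable transient bound. Álvarez-López, Ortega and Rossmannek [6] deduce operator-theoretic FM from uniqueness and uniform boundedness of past solutions.

On the state-space side, discounted forms of non-incremental input-to-state stability go back to Praly and Wang [7] and to Grüne [8]. Allan, Rawlings and Teel [9] write incremental detectability of discrete-time systems with past inputs discounted through a $\mathcal{KL}$ function. Theorem 1 below is a continuous-time relative of their formulation, with a multiplicative kernel. Links between asymptotic and exponential incremental stability are studied in [10].

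Our proofs borrow three devices. The first replaces an input one interval at a time, as in [5]. The second cuts a segment into short pieces, as in the classical proof that uniformly continuous maps on convex sets are Lipschitz for large distances [11]. The third starts the system earlier and earlier, as in backward iteration [12]. To our knowledge, the description of the admissible kernels and the threshold for δIOS are new.

### C. Contributions

Section II fixes the notation, and Section III reduces FM to a uniform forgetting property.

Section IV concerns δISS. Theorem 1 removes both restrictions from [1, Theorem 4]. Theorem 2, the central result, applies on convex forward invariant sets such as $\mathbb R^{n_x}$. It attaches to the system a *pulse kernel* $w_*$ and a rate $\Lambda>0$ such that, for every positive kernel $w$ and every $\kappa>1/\Lambda$,

$$w_*(t-\kappa\ln t)=o(w(t))\ \Longrightarrow\ w\text{ is admissible}\ \Longrightarrow\ w_*(t)=O(w(t)).$$

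Both implications are sharp. Theorem 3 identifies the critical exponent of exponential kernels. For convex input sets this exponent is at least $\Lambda$, however slowly small differences decay.

Section V concerns δIOS. Theorem 4 derives FM from an integrable transient bound without assuming bounded states. The result is semi-global for equibounded inputs and a locally bounded vector field, and global when pulses move the state by a uniformly bounded amount. Theorem 5 shows that integrability is the exact threshold among transient profiles bounded below by an inverse power. In particular, global δIOS does not imply FM.

Section VI removes Assumption 2 from the representation theorem of [1]. Section VII concludes, and the Appendix shows that two of our hypotheses cannot be dropped.

## II. Notations

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $s^+\triangleq\max(s,0)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. For a weight $w$ and a signal $v$, set

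$$\|v\|_{w,t}\triangleq\sup_{s\in[0,t]}w(t-s)|v(s)|.$$

The input $u_a\diamond_s u_b$ equals $u_a$ on $[0,s)$ and $u_b$ on $[s,\infty)$. It equals $u_b$ if $s\le0$.

## III. FM as uniform forgetting

### A. Motivating example: a self-excited neuron

Consider

$$\dot x=-x+\tanh x+u,\qquad u(t)\in\mathbb R. \tag{2}$$

The distance $d=|\Delta x|$ satisfies $\dot d\le-(d-2\tanh(d/2))+|\Delta u|$, so (2) is globally δISS. Its free solutions decay only like $t^{-1/2}$, which suggests a slowly decaying kernel.

However, slow decay at small amplitudes can be absorbed by the gain $\gamma$ in (1). The kernel is constrained only by the time needed to forget *large* perturbations, and in (2) these decay like $e^{-t}$. We will see that $e^{-\mu t}$ is a global kernel for every $\mu\in(0,1)$ and for no $\mu>1$.

### B. Definition

Consider

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=g(x(t),u(t)), \tag{3}$$

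with $x(t)\in\mathbb R^{n_x}$. The input ranges over the set $\mathcal U$ of all bounded Borel functions from $[0,\infty)$ to a nonempty set $U\subseteq\mathbb R^{n_u}$. No common bound is imposed on the inputs unless $U$ is bounded.

Throughout, each initial state $\xi$ and each $u\in\mathcal U$ are assumed to give a unique solution $x(t,\xi,u)$, defined for all $t\ge0$. Its output is $y(t,\xi,u)$. Uniqueness implies causality and the identity

$$x(t+s,\xi,u)=x\big(t,x(s,\xi,u),u(s+\cdot)\big).$$

A set is *forward invariant* if no solution starting in it leaves it.

**Definition 1** (Memory kernel [1])**.** A memory kernel is a continuous nonincreasing function $w:[0,\infty)\to[0,1]$ that tends to zero. It is *positive* if it never vanishes.

**Definition 2** (State-space FM [1])**.** System (3) has $w$-FM on $\mathcal X$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

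$$|y(t,\xi_a,u_a)-y(t,\xi_b,u_b)|\le\beta(|\xi_a-\xi_b|,t)+\gamma(\|u_a-u_b\|_{w,t}) \tag{4}$$

for all $t\ge0$, $\xi_a,\xi_b\in\mathcal X$ and $u_a,u_b\in\mathcal U$. It has FM if this holds for some memory kernel, and it is δIOS if this holds with $w\equiv1$. For $y=x$, these properties are called input-to-state FM and δISS. They are *global* if $\mathcal X=\mathbb R^{n_x}$.

*Remark 1.* Essential suprema are used in [1]. If $g$ does not depend on $u$, the two conventions are equivalent, since $u_b$ can be set equal to $u_a$ on a null set without changing the outputs. The supremum lets us also cover feedthrough.

From now on, $(\beta,\gamma)$ denotes the pair in the assumed δIOS or δISS estimate, and $\tilde\gamma$ denotes the gain in an FM estimate.

### C. Elementary results using the tail of the memory

Given $\mathcal X$ and a weight $w$, let $\Theta_w(r,T)$ be the supremum of $|y(t,\xi,u_a)-y(t,\xi,u_b)|$ over all $t\ge T$, $\xi\in\mathcal X$ and inputs such that

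$$\|\Delta u\|_{w,t}\le r,\qquad \Delta u=0\ \text{ on }[t-T,t]. \tag{5}$$

This quantity is nondecreasing in $r$ and nonincreasing in $T$. We write $\Theta$ when $w\equiv1$.

**Proposition 1** ($\Theta_w\to0\Rightarrow w$-FM)**.** Let (3) be δIOS on $\mathcal X$ and let $w$ be a positive kernel. If $\lim_{T\to\infty}\Theta_w(r,T)=0$ for every $r>0$, then (3) has $w$-FM on $\mathcal X$, with the same $\beta$.

*Proof.* Let $\Gamma(r)$ be the supremum of $|y(t,\xi,u_a)-y(t,\xi,u_b)|$ over $t\ge0$, $\xi\in\mathcal X$ and $\|\Delta u\|_{w,t}\le r$.

For such data and any $T>0$, set $v=u_a\diamond_{t-T}u_b$. Then $|u_a-v|\le r/w(T)$ on $[0,t]$. The pair $(v,u_b)$ satisfies (5) if $t>T$, and $v=u_b$ otherwise. Hence

$$\Gamma(r)\le\gamma\big(r/w(T)\big)+\Theta_w(r,T).$$

Taking $T$ large shows that $\Gamma$ is finite. Letting $r\to0$ and then $T\to\infty$ shows that $\Gamma(0^+)=0$. Since $\Gamma$ is nondecreasing, $\tilde\gamma(r)\triangleq r+\int_1^2\Gamma(rs)\,ds$ is a $\mathcal K_\infty$ majorant of $\Gamma$. The triangle inequality through $y(t,\xi_b,u_a)$ gives (4) with $(\beta,\tilde\gamma)$. ∎

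The next statement is a state-space version of the criterion of [4] that allows unbounded $U$.

**Proposition 2** (FM $\Leftrightarrow$ δIOS and uniform forgetting)**.** Let (3) be δIOS on $\mathcal X$. It has FM on $\mathcal X$ if and only if

$$\lim_{T\to\infty}\Theta(r,T)=0\quad\text{for every }r>0. \tag{6}$$

In that case $\beta$ can be kept, and if $U$ is bounded, every positive kernel can be used.

*Proof.* If (3) has $w$-FM, then $\Theta(r,T)\le\tilde\gamma(w(T)r)$, which gives (6).

Conversely, assume (6). Choose $0<T_1<T_2<\cdots$ tending to infinity with $\Theta(j^2,T_j)\le2^{-j}$. Let $w=1$ on $[0,T_2]$, let $w(T_{j+1})=1/j$, and interpolate linearly.

Fix $r$, an integer $J\ge r$, and data satisfying (5) with $T=T_J$. Set $v^j=u_a\diamond_{t-T_j}u_b$ for $j\ge J$. Then $v^J=u_a$ on $[0,t]$, and $v^j=u_b$ once $T_j\ge t$. The inputs $v^j$ and $v^{j+1}$ differ only on $[t-T_{j+1},t-T_j)$, and there by at most $rj\le j^2$. Therefore

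$$\Theta_w(r,T_J)\le\sum_{j\ge J}\Theta(j^2,T_j)\le2^{1-J},$$

and Proposition 1 applies. If $U$ is bounded, it applies to every positive kernel, because $\Theta_w(r,T)\le\Theta(\operatorname{diam}U,T)$. ∎

## IV. Memory kernels of δISS systems

In this section $y=x$. A kernel $w$ is *admissible* if the system has input-to-state $w$-FM on $\mathcal X$.

### A. δISS implies input-to-state FM globally

**Theorem 1** (Forward invariant $\mathcal X$: (δISS $\Leftrightarrow$ Input-to-state FM))**.** Let $U$ be arbitrary and let $\mathcal X$ be forward invariant, for instance $\mathcal X=\mathbb R^{n_x}$. The system is δISS on $\mathcal X$ if and only if it has input-to-state FM on $\mathcal X$, and the same $\beta$ can be used. If these properties hold and $U$ is bounded, every positive kernel is admissible.

*Proof.* FM implies δISS because $w\le1$. Conversely, apply the δISS estimate on $[0,t-T]$ and then, by forward invariance, on $[t-T,t]$. This gives $\Theta(r,T)\le\beta(\gamma(r),T)$, and Proposition 2 concludes. ∎

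*Remark 2.* This answers the question that closes the appendix of [1]. Counterexample 3 of that appendix shows that forward invariance cannot be omitted.

### B. Introducing the pulse kernel

When $U$ is unbounded, the choice of kernel matters. We describe the admissible kernels under the following hypothesis.

**Assumption 1.** The set $\mathcal X$ is nonempty, convex and forward invariant, and the system is δISS on $\mathcal X$.

Let $B(R,h)$ be the supremum of $|x(h,\xi_a,u)-x(h,\xi_b,u)|$ over $u\in\mathcal U$ and $\xi_a,\xi_b\in\mathcal X$ with $|\xi_a-\xi_b|\le R$. Define the *large-scale contraction rate*

$$\Lambda\triangleq\sup_{R,h>0}\frac1h\ln\frac R{B(R,h)}\ \ge\ \sup_{R,h>0}\frac1h\ln\frac R{\beta(R,h)}\ >0. \tag{7}$$

The last inequality holds because $\beta(1,h)\to0$. The value $\Lambda=\infty$ is allowed, with $1/\Lambda=0$.

**Proposition 3** (Large distances contract exponentially)**.** Under Assumption 1, let $0<\mu<\Lambda$. There are $h,R>0$ with the following property, where $q\triangleq e^{-\mu h}$ and $\bar R\triangleq R/(1-q)$. Any two solutions in $\mathcal X$ with a common input satisfy

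$$|\Delta x(h)|\le q|\Delta x(0)|+R,\qquad |\Delta x(kh)|\le q^k|\Delta x(0)|+\bar R\quad(k\in\mathbb N). \tag{8}$$

*Proof.* Choose $R,h$ with $B(R,h)\le qR$. Cut the segment between the two initial states into $\lceil|\Delta x(0)|/R\rceil$ pieces of length at most $R$. At time $h$, the solutions from the endpoints of each piece are at distance at most $qR$. Summing gives the first inequality, and iterating gives the second. ∎

**Definition 3** (Pulse kernel)**.** A *pulse of amplitude $r$* is a pair of solutions with a common initial state in $\mathcal X$ such that, for some $\ell\in(0,1]$, we have $|\Delta u|\le r$ on $[0,\ell)$ and $\Delta u=0$ on $[\ell,\infty)$. Let $P(r,t)$ be the supremum of $|\Delta x(\ell+s)|$ over all such pulses and all $s\ge t$. The *pulse kernel* is

$$w_*(t)\triangleq\inf\{1/r:\ r>0,\ P(r,t)\le1\}.$$

Thus $1/w_*(t)$ is the amplitude up to which the effect of a pulse falls to $1$ within time $t$ of its end. The function $P$ is nondecreasing in $r$, nonincreasing in $t$, and bounded by $\beta(\gamma(r),t)$. Hence $w_*$ is finite, nonincreasing and tends to zero, and

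$$r\,w_*(t)<1\ \Longrightarrow\ P(r,t)\le1. \tag{9}$$

### C. Single pulses determine the kernel up to a logarithmic shift

**Theorem 2** (Admissible kernels)**.** Let Assumption 1 hold, with $U$ arbitrary.

1. If $w$ is admissible, then $w_*\le Cw$ for some constant $C$.
2. Let $w$ be a positive kernel such that, for some $\kappa>1/\Lambda$,
$$\lim_{t\to\infty}\frac{w_*(t-\kappa\ln t)}{w(t)}=0. \tag{10}$$
Then $w$ is admissible, with the same $\beta$.

The difficulty in item 2 is that the effects of successive pulses need not be summable, because small differences may decay very slowly. We therefore add these effects in groups at earlier times, and let (8) contract each sum as a whole.

*Proof.* For item 1, inequality (4) gives $P(r,t)\le\tilde\gamma(w(t)r)$. Hence $w_*(t)\le w(t)/\tilde\gamma^{-1}(1)$.

For item 2, choose $\mu$ with $1/\kappa<\mu<\Lambda$, and take $h,R,q,\bar R$ from Proposition 3. Set

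$$n_j\triangleq\big\lceil e^{(jh+1)/\kappa}\big\rceil,\qquad S_J\triangleq\sum_{j\ge J}q^j(n_{j+1}+R).$$

Since $qe^{h/\kappa}<1$, the series converges and $S_J\to0$.

Fix $r>0$. By (10), there is $k_0$ such that

$$k-\kappa\ln k\ge0\quad\text{and}\quad r\,w_*(k-\kappa\ln k)<w(k)\qquad\text{for all }k\ge k_0. \tag{11}$$

Let $J$ be large enough that $n_j\ge\max(k_0,jh)$ for all $j\ge J$. Take $t\ge n_J$, $\xi\in\mathcal X$, and inputs satisfying (5) with $T=n_J$. Denote their solutions from $\xi$ by $x_a$ and $x_b$. For $k\in\mathbb N$, let $x^k$ be the solution from $\xi$ with input $u^k=u_a\diamond_{t-k}u_b$.

*Step 1: one pulse.* Let $k\ge k_0$. If $k-1\ge t$, then $x^{k-1}=x^k=x_b$. Otherwise, $u^{k-1}$ and $u^k$ differ only on $[(t-k)^+,t-k+1)$, and there by at most $r/w(k)$. Observed from time $(t-k)^+$, the pair $(x^{k-1},x^k)$ is then a pulse of amplitude $r/w(k)$ that ends at time $t-k+1$. By (9) and (11), in both cases

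$$|x^{k-1}(s)-x^k(s)|\le1\qquad\text{for all }s\ge(t+1-\kappa\ln k)^+.$$

If $k\ge n_j$, then $\kappa\ln k\ge jh+1$. Consequently

$$|x^{k-1}(t-jh)-x^k(t-jh)|\le1\qquad\text{whenever }j\ge J,\ jh\le t,\ k\ge n_j. \tag{12}$$

*Step 2: groups of pulses.* For $j\ge J$, let $e_j=|x^{n_j}(t-jh)-x_b(t-jh)|$ if $jh\le t$, and let $e_j=0$ otherwise. We claim that

$$e_j\le n_{j+1}+R+q\,e_{j+1}. \tag{13}$$

We may suppose $jh\le t$. Summing (12) over $n_j<k\le n_{j+1}$ gives

$$e_j\le n_{j+1}+|x^{n_{j+1}}(t-jh)-x_b(t-jh)|.$$

Recall that $n_{j+1}\ge(j+1)h$. If $(j+1)h>t$, then $x^{n_{j+1}}=x_b$ and the last term vanishes. Otherwise $u^{n_{j+1}}=u_b$ from time $t-(j+1)h$ on, and (8) bounds that term by $qe_{j+1}+R$. This proves (13). Since $e_j=0$ for large $j$, iteration gives $e_J\le q^{-J}S_J$.

*Step 3: the tail.* By (5), $u^{n_J}=u_a$ on $[0,t]$, so $|x_a(t-Jh)-x_b(t-Jh)|=e_J$. Moreover, $u_a=u_b$ on $[t-Jh,t]$. For an integer $i\in[0,J]$, apply (8) on $[t-Jh,t-ih]$ and δISS on $[t-ih,t]$. The resulting bound does not depend on the data, so

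$$\Theta_w(r,n_J)\le\beta\big(q^{-i}S_J+\bar R,\ ih\big).$$

Letting $J\to\infty$ gives $\lim_{T\to\infty}\Theta_w(r,T)\le\beta(\bar R,ih)$. Letting $i\to\infty$ shows that this limit is zero, and Proposition 1 concludes. ∎

The gap between the two items is unavoidable for a criterion based on $\Lambda$ and the order of magnitude of $w_*$.

**Proposition 4** (Both bounds are sharp)**.** On $\mathcal X=U=\mathbb R$, consider

$$\text{(a)}\quad\dot x=-x+u,\qquad\qquad\text{(b)}\quad\dot x=-x+(u-x)^+.$$

Both systems are δISS, with $\Lambda=1$ and with $w_*(t)$ between two positive multiples of $e^{-t}$. For (a), some positive kernel satisfies (10) with $\kappa=1/\Lambda$ and is not admissible. For (b), the kernel $e^{-t}$ is admissible.

*Proof.* System (a) is δISS, with $B(R,h)=Re^{-h}$ and $w_*(t)=(1-e^{-1})e^{-t}$. Take a positive kernel with $w(t)=t\ln(t)e^{-t}$ for $t\ge3$. It satisfies (10) with $\kappa=1$. The difference $\Delta u(s)=1/w(t-s)$ on $[0,t]$ has $\|\Delta u\|_{w,t}=1$. From a common initial state it produces $\Delta x(t)=\int_0^te^{-s}/w(s)\,ds$, which is unbounded in $t$. Hence $w$ is not admissible.

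For (b), we have $\Delta\dot x=-\Delta x+\theta(s)(\Delta u-\Delta x)$ with $\theta(s)\in[0,1]$. Thus $p=e^s\Delta x$ solves $\dot p=\theta\,(e^s\Delta u-p)$, and variation of constants gives

$$|\Delta x(t)|\le e^{-t}|\Delta x(0)|+\sup_{s\in[0,t]}e^{-(t-s)}|\Delta u(s)|.$$

So $e^{-t}$ is admissible, $w_*(t)\le e^{-t}$ and $B(R,h)\le Re^{-h}$. Nonnegative states with $u=0$ attain the last bound, so $\Lambda=1$. Finally, comparing the inputs $r\mathbf 1_{[0,1)}$ and $0$ from the origin gives $w_*(t)\ge\frac12(1-e^{-2})e^{-t}$. ∎

### D. δISS implies an exponential kernel for convex input sets

**Theorem 3** (Critical exponent)**.** Under Assumption 1, let

$$\mu_*\triangleq\liminf_{t\to\infty}\frac1t\ln\frac1{w_*(t)}\in[0,\infty].$$

1. The kernel $e^{-\mu t}$ is admissible if $0<\mu<\mu_*$, and is not admissible if $\mu>\mu_*$.
2. If $U$ is convex, then $\mu_*\ge\Lambda>0$.

In particular, every globally δISS system with $U=\mathbb R^{n_u}$ has global input-to-state FM with an exponential kernel.

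*Proof.* If $0<\mu<\nu<\mu_*$, then $w_*(t-\kappa\ln t)\le t^{\kappa\nu}e^{-\nu t}$ for large $t$, so (10) holds for $w(t)=e^{-\mu t}$. Conversely, if $e^{-\mu t}$ is admissible, item 1 of Theorem 2 gives $\mu\le\mu_*$.

Now let $U$ be convex. Fix $0<\mu<\Lambda$ and use the constants of Proposition 3. For a pulse of amplitude $r$, interpolate linearly between its two inputs in $\lceil r\rceil$ equal steps. Applying δISS to each step gives $|\Delta x(\ell)|\le\lceil r\rceil\gamma(1)$. For $r=q^{-k}$, inequality (8) then gives

$$|\Delta x(\ell+kh)|\le2\gamma(1)+\bar R.$$

Choose $t_0$ with $\beta(2\gamma(1)+\bar R,t_0)\le1$. Then $P(q^{-k},kh+t_0)\le1$, so $w_*(kh+t_0)\le e^{-\mu kh}$ for all $k$. Since $w_*$ is nonincreasing, $\mu_*\ge\mu$. ∎

*Remark 3.* For convex $U$, one value of $\beta$ yields an explicit kernel. By (7), if $\beta(R,h)\le R/2$ for some $R,h>0$, then $e^{-\mu t}$ is admissible whenever $0<\mu<(\ln2)/h$.

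For the neuron (2), $Re^{-h}\le B(R,h)\le Re^{-h}+2$, so $\Lambda=1$. A positive pulse from the origin gives $P(r,t)\ge(1-e^{-1})re^{-t}$. Hence $\mu_*=1$, as announced.

## V. From δIOS to FM

### A. Integrable transients imply FM

Suppose that (3) is globally δIOS. If all solutions from $\mathcal X$ stay in a set of diameter $D$, then $\Theta(r,T)\le\beta(D,T)$ and FM on $\mathcal X$ follows. However, δIOS gives no bound on the state. The next theorem does not require one.

**Theorem 4** (Integrable $\beta$: (δIOS $\Rightarrow$ FM))**.** Let (3) be globally δIOS, with

$$\int_0^\infty\beta(1,t)\,dt<\infty. \tag{14}$$

1. If $U$ is bounded and $f$ is bounded on bounded sets, then (3) has $w$-FM on every bounded set $\mathcal X$, for every positive kernel $w$.
2. Let $U$ be arbitrary, and let $\sigma(r)$ be the supremum of $|\Delta x(\ell)|$ over all pulses of amplitude $r$ starting in $\mathbb R^{n_x}$. If $\sigma(r)<\infty$ for every $r$, then (3) has global FM.

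By Grönwall's inequality, the condition on $\sigma$ holds whenever $f$ is globally Lipschitz.

*Proof.* For item 1, $f$ is bounded on the product of the unit neighborhood of $\mathcal X$ with $U$. Hence there is $h>0$ such that $|x(s,\xi,u)-\xi|\le1$ for all $s\le h$, $\xi\in\mathcal X$ and $u\in\mathcal U$.

Fix $t$, $\xi\in\mathcal X$ and $u$. For $s\in[0,t]$, let $Y(s)\triangleq y(s,\xi,u(t-s+\cdot))$. This is the output at time $t$ when the system is started from $\xi$ at time $t-s$. If $s\le s'\le\min(s+h,t)$, then

$$Y(s')=y\big(s,\xi',u(t-s+\cdot)\big),\qquad \xi'\triangleq x\big(s'-s,\xi,u(t-s'+\cdot)\big).$$

Since $|\xi'-\xi|\le1$, δIOS gives $|Y(s')-Y(s)|\le\beta(1,s)$. Going from $T$ to $t\ge T$ in steps of length $h$, the last one possibly shorter, we obtain

$$\big|y(t,\xi,u)-y(T,\xi,u(t-T+\cdot))\big|\le\eta(T)\triangleq\sum_{k\ge0}\beta(1,T+kh). \tag{15}$$

By (14) and monotonicity of $\beta(1,\cdot)$, we have $\eta(T)\to0$. The second output in (15) depends on $u$ only through its values on $[t-T,t]$. Hence $\Theta(r,T)\le2\eta(T)$, and Proposition 2 applies.

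For item 2, take data satisfying (5) with $w\equiv1$, and set $v^k=u_a\diamond_{t-T-k}u_b$. Then $v^0=u_a$ on $[0,t]$, and $v^k=u_b$ for $k\ge t-T$. For $k<t-T$, the solutions driven by $v^k$ and $v^{k+1}$ are at distance at most $\sigma(r)$ at time $t-T-k$, and their inputs agree from then on. Cut the segment between these two states into $\lceil\sigma(r)\rceil$ pieces of length at most $1$, and apply δIOS to each piece. Summing over $k$ gives

$$\Theta(r,T)\le\lceil\sigma(r)\rceil\sum_{k\ge0}\beta(1,T+k).$$

The right-hand side tends to zero, and Proposition 2 applies again. ∎

### B. Integrability is the threshold

The counterexamples use a change of coordinates that turns a locally uniform estimate into a global one.

**Proposition 5** (Stretching the state space)**.** Let $f$ and $g$ be smooth and let $b$ be a positive function. Suppose that for each integer $N\ge1$ there is $L_N$ such that

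$$|\partial_\xi y(t,\xi,u)|\le L_N\,b(t)\qquad\text{for all }t\ge0,\ |\xi|\le N,\ u\in\mathcal U. \tag{16}$$

Then there is a smooth diffeomorphism $\Phi$ of $\mathbb R^{n_x}$ such that, for all $t,\xi_a,\xi_b,u$,

$$|y(t,\xi_a,u)-y(t,\xi_b,u)|\le b(t)\,|\Phi(\xi_a)-\Phi(\xi_b)|.$$

*Proof.* Choose a smooth nondecreasing $H:\mathbb R\to[1,\infty)$ with $H((N-1)^2)\ge L_N$ for all $N\ge1$. Set $\Phi(\xi)=H(|\xi|^2)\xi$. This map sends each ray from the origin bijectively onto itself, and

$$D\Phi(\xi)=H(|\xi|^2)I+2H'(|\xi|^2)\,\xi\xi^\top\succeq H(|\xi|^2)I.$$

So $\Phi$ is a diffeomorphism and $|D\Phi(\xi)^{-1}|\le1/H(|\xi|^2)$. By (16), the derivative of $y(t,\Phi^{-1}(\cdot),u)$ has norm at most $b(t)$ everywhere. The mean value inequality concludes. ∎

**Theorem 5** (Nonintegrable $\beta$: (δIOS $\not\Rightarrow$ FM))**.** Let $b:[0,\infty)\to(0,\infty)$ be continuous, nonincreasing and tend to zero. Suppose that $\int_0^\infty b=\infty$, and that $b(t)\ge t^{-m}$ for some $m>0$ and all large $t$. Then there is a smooth time-invariant system on $\mathbb R^2$, with $U=[-1,1]$ and no feedthrough, such that:

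1. it is globally δIOS with $\beta(r,t)=r\,b(t)$ and $\gamma(r)=r$;
2. it has FM on no nonempty set of initial conditions.

Like Counterexample 2 of [1], which is time-varying, the construction uses a low-pass filter with a growing time constant. Here the clock is a state, so the output must also forget a perturbation of the clock at rate $b$. Nonintegrability of $b$ is what allows the time constant to diverge under this constraint.

*Proof. Step 1: the system.* For $\tau\in\mathbb R$, let

$$c_0(\tau)\triangleq\min\Big(b(4\tau^+),\ \frac1{2+2\tau^+}\Big).$$

This function is nonincreasing. If it were integrable on $[0,\infty)$, then $\tau c_0(\tau)\to0$, so $c_0(\tau)=b(4\tau)$ for large $\tau$, a contradiction.

Let $c(\tau)=\int c_0(\tau+s)\chi(s)\,ds$, where $\chi$ is a smooth probability density supported in $[0,1]$. Then $c$ is smooth and nonincreasing, and $c_0(\tau+1)\le c(\tau)\le c_0(\tau)$. Set $\alpha(\tau)\triangleq\exp(-\int_0^\tau c)$. This function decreases to zero and satisfies

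$$\alpha'=-c\,\alpha,\qquad\alpha(\tau)\ge(1+\tau^+)^{-1/2}. \tag{17}$$

Consider the forward complete system

$$\dot\tau=1,\qquad\dot z=\alpha(\tau)(u-z),\qquad y=z. \tag{18}$$

For an initial state $\xi=(\tau_0,z_0)$, write $E(s,t)=\exp(-\int_s^t\alpha(\tau_0+s')\,ds')$. Then $\partial_sE(s,t)=\alpha(\tau_0+s)E(s,t)$, and

$$z(t)=E(0,t)z_0+\int_0^t\partial_sE(s,t)\,u(s)\,ds. \tag{19}$$

In particular, $|\Delta y(t)|\le\sup_{[0,t]}|\Delta u|$ for a common initial state.

*Step 2: δIOS.* Let $N\ge1$ and $|\xi|\le N$. Then $|u-z|\le N+1$ at all times. We have $\partial z(t)/\partial z_0=E(0,t)\le E(t/2,t)$. By (17), the derivative $\zeta=\partial z/\partial\tau_0$ solves

$$\dot\zeta=-\alpha(\tau)\zeta-c(\tau)\alpha(\tau)(u-z),\qquad\zeta(0)=0.$$

Since $c$ is nonincreasing and $c\le1$, splitting the integral at $t/2$ gives

$$|\zeta(t)|\le(N+1)\int_0^tc(\tau_0+s)\,\partial_sE(s,t)\,ds\le(N+1)\big[E(t/2,t)+c(\tau_0+t/2)\big].$$

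For $t\ge4N$, we have $c(\tau_0+t/2)\le c(t/4)\le b(t)$. By (17),

$$E(t/2,t)\le\exp\Big(-\frac t{2\sqrt{1+N+t}}\Big),$$

which is at most $t^{-m}\le b(t)$ beyond a time that depends only on $N$ and $b$. On bounded time intervals, both derivatives are bounded and $b$ is bounded away from zero. Hence (16) holds. By Proposition 5 and Step 1, system (18) written in the coordinates $\Phi$ satisfies item 1.

*Step 3: no FM.* Fix any initial state and any $T>0$. Since $\alpha$ tends to zero and is not integrable, there is $t_1$ with $E(0,t_1)\le e^{-1}$ and $T\alpha(\tau_0+t_1)\le1$. Take $u_a=\mathbf 1_{[0,t_1)}$ and $u_b=0$. By (19),

$$\Delta y(t_1+T)=\big(1-E(0,t_1)\big)E(t_1,t_1+T)\ge(1-e^{-1})e^{-1}.$$

Thus $\Theta(1,T)$ does not tend to zero. This conclusion does not depend on the coordinates, and Proposition 2 gives item 2. ∎

*Remark 4.* Consider smooth systems with bounded $U$, and profiles $b$ bounded below by an inverse power. By Theorems 4 and 5, global δIOS with $\beta(r,t)=rb(t)$ guarantees semi-global FM if and only if $b$ is integrable. For instance, $b(t)=(1+t)^{-1}(\ln(e+t))^{-\nu}$ suffices exactly when $\nu>1$.

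## VI. A representation theorem on compact sets of initial conditions

Theorem 5 of [1] approximates a δISS system by a Wiener model from one initial condition. Its extension to a set of initial conditions relies on Assumption 2 of that paper, which requires initial states to be encoded by past inputs. Whether this assumption can be avoided is left open there. We avoid it by applying the Stone–Weierstrass argument of [2] to a space that also contains the elapsed time and the initial state.

**Theorem 6** (Wiener representation)**.** Let $f$ be locally Lipschitz, $g$ continuous, $U$ and $\mathcal X$ nonempty and compact, and $K>0$. Suppose that (3) is globally δISS, or globally δIOS with (14). For every $\varepsilon>0$, there are a Hurwitz matrix $A$, a matrix $C$, an affine map $Z$ and a polynomial map $p$ with the following property. The solution of $\dot z=Az+Cu$, $z(0)=Z(\xi)$, satisfies

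$$|y(t,\xi,u)-p(z(t),u(t))|<\varepsilon$$

for all $t\ge0$, all $\xi\in\mathcal X$ and all $K$-Lipschitz $u\in\mathcal U$.

*Proof.* Fix $\xi_*\in\mathcal X$. We first show that there is a function $\bar\eta(T)\to0$ such that

$$\big|y(t,\xi,u)-y(T,\xi_*,u(t-T+\cdot))\big|\le\bar\eta(T)\qquad(t\ge T,\ \xi\in\mathcal X,\ u\in\mathcal U). \tag{20}$$

In the δIOS case, (15) gives (20) with $\bar\eta(T)=\eta(T)+\beta(\operatorname{diam}\mathcal X,T)$.

In the δISS case, apply Proposition 3 on $\mathbb R^{n_x}$. Comparison with one fixed input gives a constant $\rho$ such that $|x(s,\xi_*,u)-\xi_*|\le\rho$ for all $s\le h$ and all $u$. The distances $d_k=|x(kh,\xi,u)-\xi_*|$ therefore satisfy $d_{k+1}\le qd_k+R+\rho$. On $[kh,(k+1)h]$, the distance to $\xi_*$ is at most $\beta(d_k,0)+\rho$. So all solutions from $\mathcal X$ stay in a closed ball of some radius $D$ around $\xi_*$. The two states underlying (20) then differ by at most $\beta(D,T)$, and uniform continuity of $g$ on compact sets gives (20).

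Let $\mathcal V$ be the set of $K$-Lipschitz maps $v:[0,\infty)\to U$, with the topology of locally uniform convergence. It is compact by the Arzelà–Ascoli theorem. Define

$$F(t,\xi,v)\triangleq y\big(t,\xi,v((t-\cdot)^+)\big).$$

By continuous dependence of solutions, $F$ is continuous on $[0,\infty)\times\mathcal X\times\mathcal V$. By (20), $|F(t,\xi,v)-F(T,\xi_*,v)|\le\bar\eta(T)$ for $t\ge T$. Hence $F(t,\cdot,\cdot)$ converges uniformly, as $t\to\infty$, to a function of $v$ alone. Thus $F$ extends continuously to the compact space $\Omega=[0,\infty]\times\mathcal X\times\mathcal V$.

Consider the following continuous functions on $\Omega$:

$$e^{-t},\qquad e^{-t}\xi,\qquad v(0),\qquad\int_0^te^{-ks}v(s)\,ds\quad(k=1,2,\dots). \tag{21}$$

Their values determine $t$ and $v(0)$, and they determine $\xi$ if $t<\infty$. They also determine $v$ on $[0,t)$, by density of the polynomials in $e^{-s}$. Hence they determine $F$. By the Stone–Weierstrass theorem on the corresponding quotient of $\Omega$, some polynomial $p$ in finitely many of the functions (21) is within $\varepsilon$ of $F$.

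Finally, for $v(s)=u((t-s)^+)$, the functions (21) are $u(t)$ and the states at time $t$ of

$$\dot z_0=-z_0,\quad z_0(0)=(1,\xi),\qquad\qquad\dot z_k=-kz_k+u,\quad z_k(0)=0.$$

Keeping the finitely many states used by $p$ defines $A$, $C$ and $Z$. ∎

## VII. Conclusion & perspectives

For time-invariant systems, global δISS and global input-to-state FM are the same property. The kernel measures how quickly large perturbations are forgotten. Single pulses determine it up to a logarithmic shift, and it can be taken exponential when the input set is convex. For general outputs, FM is strictly stronger than δIOS. Under the hypotheses of Section V, integrability of the transient bound decides whether δIOS guarantees FM.

Several questions remain. We have optimized the kernel but not the gain $\tilde\gamma$, and the trade-off between the two matters for interconnections. Theorem 5 does not cover irregular nonintegrable profiles that fall below every inverse power along a sequence of times. Theorem 6 gives no bound on the dimension of the Wiener model.

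## Appendix

### A. Some hypotheses that cannot be dropped

Convexity of $U$ cannot be removed from item 2 of Theorem 3. Without it, no single kernel serves all globally δISS systems.

**Counterexample 1** (Nonconvex $U$: (δISS $\not\Rightarrow w$-FM))**.** Let $U=\{0\}\cup\{2^k:k\ge1\}$. For every memory kernel $w$, there is a smooth $\psi$ such that $\dot x=-x+\psi(u)$ is globally δISS but does not have input-to-state $w$-FM on $\{0\}$.

*Proof.* Choose $t_k$ with $2^kw(t_k)\le1$. Choose a smooth $\psi$, of class $\mathcal K_\infty$ on $[0,\infty)$, with $\psi(2^k)\ge ke^{t_k}$. If $u>v$ belong to $U$, then $u\le2(u-v)$, so $0\le\psi(u)-\psi(v)\le\psi(2(u-v))$. The system is therefore δISS with $\beta(r,t)=re^{-t}$ and $\gamma(r)=\psi(2r)$.

Starting from the origin, take $u_a=2^k\mathbf 1_{[0,1)}$ and $u_b=0$. At time $t=1+t_k$, we have $\|\Delta u\|_{w,t}\le1$ while $\Delta x(t)\ge(1-e^{-1})k$. This contradicts (4) for large $k$. ∎

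Boundedness of $\mathcal X$ and finiteness of $\sigma$ cannot be removed from the two items of Theorem 4, even for exponential transients.

**Counterexample 2** (Exponential $\beta$: (Global δIOS $\not\Rightarrow$ Global FM))**.** Let $U=[-1,1]$ and $\alpha(\tau)=1/(1+\tau^2)$. In suitable smooth coordinates, the system

$$\dot\tau=-\alpha(\tau)\tau,\qquad\dot z=\alpha(\tau)(u-z),\qquad y=z$$

is globally δIOS with $\beta(r,t)=re^{-t}$ and $\gamma(r)=r$, but it does not have global FM.

*Proof.* From a common initial state, $|\Delta y(t)|\le\sup_{[0,t]}|\Delta u|$. If $N\ge1$ and $|\xi|\le N$, then $|\tau(t)|\le Ne^{-t/(1+N^2)}$ and $|u-z|\le N+1$. Since $\alpha(0)=1$ and $\alpha'(0)=0$, the Jacobian of the vector field along the solution differs from $-I$ by at most $C_N|\tau(t)|$, for some constant $C_N$. The integral of this bound is at most $C_NN(1+N^2)$. Grönwall's inequality therefore gives (16) with $b(t)=e^{-t}$, and Proposition 5 provides the coordinates.

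Now start from $(\tau_0,0)$ with $\tau_0>0$. For $i=1,2$, let $t_i$ be the time at which $\tau=\tau_0e^{-i}$. Then $\int_0^{t_i}\alpha(\tau(s))\,ds=i$, and $t_2-t_1\ge1+\tau_0^2e^{-4}$. The inputs $\mathbf 1_{[0,t_1)}$ and $0$ agree on $[t_1,t_2]$ and give $\Delta y(t_2)=(1-e^{-1})e^{-1}$. Since $\tau_0$ is arbitrary, $\Theta(1,T)\ge(1-e^{-1})e^{-1}$ for all $T$. Proposition 2 excludes global FM. ∎
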